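# MINIMAL PENALTY AND WEIGHING MATRICES IN DATA-DRIVEN TIGHT FRAME CONSTRUCTION FROM IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model of Chen and Wu learns $n=m^2$ orthogonal filters from an image with impulsive noise by minimizing an $L_1$ fidelity term plus $\lambda$ times an $L_0$ term. We ask what its global minimizers learn from the noise itself. Consider salt-and-pepper noise of level $\rho$ and unit height on a zero background, with large patches and sufficiently large images. The model then has the minimal penalty $\lambda_c=\log n/\log\frac{2-\rho}{\rho}$: for $\lambda=a\lambda_c$, it spends $n^{1-a+o(1)}$ coefficients per patch on noise. The upper bound comes from an oracle inequality valid for every bounded image. For fixed $a>1$, almost all filters learned from pure noise are close to multiples of $\{0,\pm1\}$ vectors. If $m$ is a power of two and $\lambda$ lies between a large multiple of $\log n$ and $(1-\rho)n/2$, outside a set of small measure, then with high probability every optimal filter matrix is exactly a normalized weighing matrix, of weight about $\lambda/(1-\rho)$. The results extend, with explicit errors, to the approximate model used in computations when its coupling parameter is large.

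*Mathematics subject classification:* 68U10, 94A08, 05B20.

*Key words:* Tight frame, Impulsive noise, Data-driven, Minimal penalty, Weighing matrix.

## 1. Introduction

A data-driven tight frame is trained on the same noisy image that it will restore. Cai et al. [6] introduced this construction with an $L_2$ fidelity term, and Bao et al. [3] analyzed the resulting iteration. Since $L_1$ fidelity suits outliers [14], Chen and Wu [9] proposed an $L_1$ version for impulsive noise. They proved that their algorithm converges to a stationary point, and they chose the sparsity parameter $\lambda$ by experiment.

The change of noise raises a new question. Gaussian noise is rotation invariant, so on pure Gaussian noise all orthogonal filter sets have the same expected $L_2$ energy. Impulsive noise has no such invariance. *Which frame does the model of [9] learn from impulsive noise alone, and how much noise does this frame fit?*

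Dictionary learning theory suggests the standard basis. Patches of salt-and-pepper noise are random sparse vectors, and under suitable assumptions many methods recover the basis that generates such vectors [1, 13, 15]. Local recovery also tolerates noise and outliers [12]. The closest work in spirit is that of Bénichou and Saito [4], who determined the optimal bases for a single random spike; the sparsest one is again the standard basis. For the $L_1$ model with $\lambda\ge1$, however, the standard basis has the *largest* possible energy on pure noise, because it cannot fit any impulse at a profit.

The size of $\lambda$ is a model selection problem. Sharp penalties are known for Gaussian least squares [5, 10]. For $L_0$-penalized quantile regression, Chen and Lee [8] obtained risk bounds with a penalty of logarithmic order. They assume quadratic growth of the risk, and their design is not learned. To our knowledge, neither the sharp penalty nor the optimal frames were known for the model of [9].

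We obtain the following results for impulses of height at most one. Here $n$ is the number of pixels in a patch.

1. For every bounded image with independent impulses, the $L_1$ error of a global minimizer is bounded by a multiple of the optimal energy of the *clean* image, plus explicit remainders (Theorem 3.1). This covers salt-and-pepper noise of any level $\rho<1$ and random-valued noise of level below $1/2$.
2. On pure salt-and-pepper noise, for large patches and images, the average number of fitted coefficients per patch diverges or tends to zero according as $\lambda$ is a fixed factor below or above $\lambda_c=\log n/\log\frac{2-\rho}{\rho}$ (Theorem 3.2). In the second case, almost all learned filters are nearly ternary (Theorem 4.1).
3. In the same setting, for most $\lambda\in[A(\rho)\log n,(1-\rho)n/2]$, the learned frame is exactly a normalized weighing matrix, provided that one of the required weight exists (Theorem 4.2). It always exists when $n$ is a power of two. A similar statement holds for a fixed patch size and low noise levels (Proposition 4.1).

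These statements hold with high probability and concern the minimizers of the patch model. We make no claim that the algorithm of [9] finds them. Hadamard matrices are known to maximize the entrywise $L_1$ norm on the orthogonal group when they exist [2]. Here weighing matrices arise for a different reason: each filter becomes a best possible detector of a chance pattern of impulses.

Section 2 recalls the model and fixes notation. Section 3 determines the minimal penalty, and Section 4 identifies the learned frames. Section 5 concludes, and the appendix contains estimates for a random walk.

## 2. A Brief Review of the Model and of Weighing Matrices

Let $m\ge2$ and $n=m^2$. We consider periodic square images whose side is a multiple of $m$. Let $u$ be the clean image and $g=u+s$ the observation. Their $N$ overlapping $m\times m$ patches are the columns of $U,G\in\mathbb R^{n\times N}$. The patches split into $n$ classes, each consisting of $N/n$ disjoint patches. We write $\|\cdot\|_1$ for the entrywise $L_1$ norm and $\|\cdot\|$ for the Euclidean or Frobenius norm.

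The model [9, (3.5)] is
$$\min_{D\in O(n),\,C,\,F}\ \|F\|_1+\tau\|C-D^{\mathrm T}(G-F)\|^2+\lambda\|C\|_0.\tag{2.1}$$
The columns $d_i$ of $D$ are the filters of the tight frame, up to a common factor. In [9] the patches are divided by $m$. This, like a change of intensity unit, only rescales $\lambda$ and $\tau$.

Eliminating $F$ gives $H(G-DC)+\lambda\|C\|_0$. Here $H$ sums the Huber function $\min_f(|f|+\tau(x-f)^2)$ over the entries $x$, and this function lies between $|x|-1/(4\tau)$ and $|x|$. We allow $\tau=\infty$, which gives
$$\min_{D\in O(n),\,C}\ \|G-DC\|_1+\lambda\|C\|_0.\tag{2.2}$$
This is the patch form of the $L_1$ model that (2.1) was introduced to approximate. Throughout, $(\hat D,\hat C)$ denotes an arbitrary global minimizer of (2.1). It is within $nN/(4\tau)$ of being optimal for (2.2).

Fix $p\in(0,1/2)$. We use two noise conditions.

**N1** (General impulsive noise). The $s_x$ are independent, $|u_x|\le1$, $|s_x|\le1$, and both $\mathbb P(s_x>0)$ and $\mathbb P(s_x<0)$ are at most $p$.

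**N2** (Pure salt-and-pepper noise of level $\rho=2p$). We have $u=0$, and the $s_x$ are independent and equal to $1,-1,0$ with probabilities $p,p,1-2p$.

For images with values in $[0,1]$, N1 holds with $p=\rho/2$ for salt-and-pepper noise and with $p=\rho<1/2$ for random-valued noise. Condition N2 describes a mid-gray image in the intensity range $[-1,1]$. Put
$$q=1-p,\qquad \mu=q-p,\qquad \theta=\log(q/p),\qquad \lambda_c=\theta^{-1}\log n.$$
Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $p$ and on parameters declared fixed.

For a noise patch $s\in\mathbb R^n$, define the *gain* of $v\in\mathbb R^n$ by
$$X(v)=\|s\|_1-\|s-v\|_1.$$
Let $Y_T(D)$ be the maximum of $X$ on $\operatorname{span}\{d_i:i\in T\}$, and let $Y(d)=\max_{c\in\mathbb R}X(cd)$. The *profit* of $D$ is
$$\Pi_D=\max_T\big(Y_T(D)-\lambda|T|\big)\in[0,n].$$
These quantities do not change when columns are rescaled. Since $X(v)\ge0$ implies $\|v\|_1\le2n$, both $Y_T(D)$ and $\Pi_D$ are $2n^{3/2}$-Lipschitz on $O(n)$ in the operator norm. In this norm, $O(n)$ has a $\delta$-net with at most $(3/\delta)^{n^2}$ points for $\delta\le1$.

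Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over the $N$ patches. Under N2, problem (2.2) amounts to maximizing $\hat{\mathbb E}\Pi_D$. Hoeffding's inequality, applied to each class, gives for every $[0,1]$-valued function $f$ of a patch
$$\mathbb P\big(|\hat{\mathbb E}f-\mathbb Ef|>\delta\big)\le2n\exp(-2\delta^2N/n).\tag{2.3}$$

A vector in $\{0,\pm1\}^n$ is *ternary*, and its *weight* is its number of nonzero entries. A *weighing matrix* of order $n$ and weight $j$ is a ternary $n\times n$ matrix $W$ with $W^{\mathrm T}W=jI$. Geramita, Pullman and Wallis [11] proved that one exists for every $1\le j\le n$ when $n$ is a power of two.

Let $S_j$ be a random walk started at zero, with steps $1$ and $-1$ of probabilities $p$ and $q$. Under N2, $X(w)$ has the law of $S_j$ if $w$ is ternary of weight $j$. Moreover, $Y(w)=\max\{0,X(w),X(-w)\}$ and $X(w)+X(-w)\le0$. Hence
$$(Y(w)-\lambda)_+=(X(w)-\lambda)_++(X(-w)-\lambda)_+.\tag{2.4}$$
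Define
$$\varphi_j=\mathbb E(S_j-\lambda)_+,\qquad \varphi=\max_{0\le j\le n}\varphi_j,$$
and let $J$ be a maximizer. We call $\lambda$ *regular* if $\varphi_j\le(1-n^{-6})\varphi$ for all $j\ne J$. The following lemma is proved in the appendix.

**Lemma 2.1.** *There is $\lambda_0=\lambda_0(p)$ such that, for $\lambda\in[\lambda_0,\mu n/2]$:*

1. *$\varphi\gtrsim e^{-\theta\lambda}/\lambda$;*
2. *every $j$ with $\varphi_j\ge\varphi/2$ satisfies $|\mu j-\lambda|\lesssim\sqrt{\lambda\log\lambda}$;*
3. *the non-regular $\lambda$ in this interval form a set of measure $O(n^{-2})$.*

## 3. The Minimal Penalty

### 3.1. An error bound for every image

The number $\theta$ is the Cramér–Lundberg exponent of $S_j$. It plays the role of the constant in the central condition of learning theory [16]. In the next proof we replace a supremum by an integral, a device familiar from PAC-Bayesian bounds [7].

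**Lemma 3.1.** *Assume N1 and fix $t\in(0,\theta)$. There is $\varepsilon=\varepsilon(p,t)\in(0,1/2]$ such that*
$$\mathbb Ee^{tX(v)}\le e^{-2t\varepsilon\|v\|_1}\quad\text{for all }v\in\mathbb R^n,\tag{3.1}$$
*and, for every affine subspace $\mathcal A$ of dimension $k$,*
$$\mathbb E\exp\Big(t\max_{v\in\mathcal A}\big(X(v)+\varepsilon\|v\|_1\big)\Big)\le(4/\varepsilon)^k.$$

*Proof.* Pixel $x$ contributes $-|v_x|$ to $X(v)$ unless $s_xv_x>0$. In that case it contributes at most $\min(|v_x|,2-|v_x|)$. With $\psi(z)=pe^z+qe^{-z}$, its exponential moment is therefore at most
$$e^{-t(|v_x|-1)_+}\,\psi\big(t\min(|v_x|,1)\big).$$
The function $\log\psi$ is strictly convex and vanishes at $0$ and $\theta$. Thus (3.1) holds with $2t\varepsilon=\min(t,-\log\psi(t))$.

Put $f=X+\varepsilon\|\cdot\|_1$, and let $V$ be the direction space of $\mathcal A$. Since $f$ is $2$-Lipschitz in $L_1$,
$$e^{t\max_{\mathcal A}f}\int_Ve^{-2t\|z\|_1}dz\le\int_{\mathcal A}e^{tf(v)}dv.$$
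If $v_0$ has least $L_1$ norm in $\mathcal A$, then $\|v\|_1\ge\|v-v_0\|_1/2$ on $\mathcal A$. By (3.1), the right side has expectation at most $\int_Ve^{-t\varepsilon\|z\|_1/2}dz$. The ratio of the two integrals over $V$ is $(4/\varepsilon)^k$ by scaling. $\square$

Let $\mathcal E(U)=\min_{D,C}(\|U-DC\|_1+\lambda\|C\|_0)$ be the optimal energy of the clean image.

**Theorem 3.1.** *Assume N1, fix $t\in(0,\theta)$, and let $\lambda\ge1$ and $0<\tau\le\infty$. With probability at least $1-1/N$, every global minimizer of (2.1) satisfies*
$$\|\hat D\hat C-U\|_1+\|\hat C\|_0\lesssim\mathcal E(U)+nNe^{-t\lambda}+n^3\log N+nN/\tau.$$

*Proof.* Let $X_l$ be the gain for patch $l$, let $u_l$ be the clean patch, and put
$$f_l=X_l+\varepsilon\|\cdot\|_1,\qquad Z_l(D)=\max_c\big(f_l(Dc-u_l)-(\lambda-1)\|c\|_0\big).$$
Summing Lemma 3.1 over the supports of $c$ gives
$$\mathbb Ee^{tZ_l(D)}\le\big(1+(4/\varepsilon)e^{-t(\lambda-1)}\big)^n.$$

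We have $Z_l\ge-n$ and $f_l(v)\le2n-\|v\|_1/2$. Hence an optimal $c$ satisfies $\|c\|\le7n$, and $Z_l$ is $14n^{3/2}$-Lipschitz. Take a net of radius $1/(14n^{3/2}N)$; the logarithm of its size is $O(n^2\log N)$. Within each class the $Z_l(D)$ are independent. Apply the exponential Markov inequality to every class and net point, and sum over the classes. With probability at least $1-1/N$, for all $D$ and $C$,
$$\sum_lX_l(Dc_l-u_l)+\varepsilon\|DC-U\|_1-(\lambda-1)\|C\|_0\lesssim nNe^{-t\lambda}+n^3\log N.\tag{3.2}$$

On the other hand, comparison with a minimizer for the clean image gives
$$-\sum_lX_l(\hat D\hat c_l-u_l)+\lambda\|\hat C\|_0\le\mathcal E(U)+nN/(4\tau).$$
Adding the two inequalities proves the theorem. $\square$

### 3.2. Sharpness

If $\lambda=a\lambda_c$ with $a>1$, then $t$ can be chosen so that $ne^{-t\lambda}\to0$. The next theorem shows that both the threshold and the exponent of this remainder are sharp.

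**Theorem 3.2.** *Assume N2, fix $a>0$, and let $\lambda=a\lambda_c$, $N\ge n^{2a+6}$ and $n^{a+1}\le\tau\le\infty$. As $m\to\infty$, with probability tending to one, every global minimizer satisfies*
$$\frac{\|\hat C\|_0}{N}=n^{1-a+o(1)},\qquad\frac{\|\hat D\hat C\|_1}{N}=n^{1-a+o(1)}.$$

*Proof.* Since $\mathcal E(0)=0$, the upper bounds follow from Theorem 3.1 with $t$ arbitrarily close to $\theta$.

Applying (2.3) on a net of radius $n^{-a-2}/8$ shows that, with probability tending to one,
$$\sup_D|\hat{\mathbb E}\Pi_D-\mathbb E\Pi_D|\le n^{-a}.\tag{3.3}$$
Let $D_0$ contain the normalized indicators of $\lfloor n/J\rfloor$ disjoint sets of size $J$. Gains on disjoint sets add, so Lemma 2.1 gives $\mathbb E\Pi_{D_0}\ge\lfloor n/J\rfloor\varphi\ge n^{1-a-o(1)}$. Consequently,
$$\sum_lX_l(\hat D\hat c_l)-\lambda\|\hat C\|_0\ge Nn^{1-a-o(1)}.\tag{3.4}$$
As $X_l(v)\le\|v\|_1$, this bounds $\|\hat D\hat C\|_1$ from below.

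Finally, apply (3.2) with $2\lambda+1$ in place of $\lambda$ and with $t=3\theta/4$. It gives
$$\sum_lX_l(\hat D\hat c_l)-2\lambda\|\hat C\|_0\lesssim N(n^{1-3a/2}+n^{-a}).$$
Subtracting this from (3.4) bounds $\|\hat C\|_0$ from below. $\square$

This divergence is caused by learning. For the fixed frame $D=I$ and $\lambda>1$, problem (2.2) fits no noise at all, because $X(v)\le\|v\|_0$.

## 4. Analysis of the Learned Frames

We assume N2 throughout this section. We first compare one filter with ternary vectors, and then show that interactions between filters are rare.

### 4.1. A single filter

Let $k_0=\lfloor\lambda/2\rfloor+1$. If $d$ has fewer than $k_0$ nonzero entries, then $Y(d)\le\lambda/2$, and we call $d$ *degenerate*. Otherwise we *rescale* $d$ by a positive factor so that its $k_0$-th largest entry in modulus is $1$.

Order the pixels by decreasing $|d_x|$, with the convention $\operatorname{sign}0=1$. Let $w^k$ equal $\operatorname{sign}d_x$ on the first $k$ pixels and zero elsewhere. Then $S_k=X(w^k)$ is a copy of the walk in Section 2. For a rescaled $d$, put
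$$k(z)=\#\{x:|d_x|>z\},\qquad M=\max_{0\le k\le n}S_k,\qquad B=\int_0^1(S_{k(z)}-\lambda)_+\,dz.$$
Let $\omega=\sum_x(|d_x|-1)_+$, and let $\Delta$ be the measure of $\{z\in(0,1):k(z)\ne J\}$. These two numbers control the distance to a ternary vector:
$$\|d-w^J\|_1=\omega+\int_0^1|k(z)-J|\,dz\le\omega+n\Delta.\tag{4.1}$$

For a fixed coefficient, convexity would reduce the problem to ternary vectors. The difficulty is that the coefficient is chosen after the noise is seen. The next lemma shows that this helps only on a rare event, and only in proportion to $\Delta$.

**Lemma 4.1.** *Let $d$ be rescaled and $y=(\sup_{c>0}X(cd)-\lambda)_+$. Then:*

1. *$\sup_{c>0}X(cd)\le M$, and $y>0$ implies $X(d)>0$;*
2. *$y\le(B-\omega)_++3n^2\Delta\,\mathbf 1\{M>3\lambda/2\}$.*

*Proof.* Let $\sigma_x=1$ if $s_x=\operatorname{sign}d_x$, and $\sigma_x=-1$ otherwise. With $b=1/c$ and $e_x=c|d_x|$,
$$X(cd)=\sum_x\big(\sigma_x\min(e_x,1)-(e_x-1)_+\big)=\frac1b\Big(\int_0^bS_{k(z)}dz-\int_b^\infty k(z)dz\Big).\tag{4.2}$$
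This is at most $M$.

Suppose that $y>0$, and let $c$ be a maximizer. The right derivative at $c$ is nonpositive, so $\sum_{e_x<1}\sigma_xe_x\le\sum_{e_x\ge1}e_x$. Substitution in (4.2) gives
$$\lambda<X(cd)\le2\#\{x:e_x\ge1\}.$$
Hence $c\ge1$. Concavity gives $X(d)\ge X(cd)/c>0$, which proves Part 1.

For Part 2, note that $k(z)\ge k_0$ on $(0,1)$. Thus
$$0<by\le\int_0^b(S_{k(z)}-\lambda)dz-(1-b)k_0-\omega.\tag{4.3}$$
If $M\le3\lambda/2$, then $B\le k_0$. The right side is then at most $B-(1-b)B-\omega$, so $y\le B-\omega$.

In general, the integral in (4.3) is at most $bn$, which forces $1/b\le2n$. It is also at most $b(S_J-\lambda)+n\Delta$, while $S_J-\lambda\le B+n\Delta$. Therefore $y\le B-\omega+3n^2\Delta$. $\square$

Put $Q_D=\max_{|T|\ge2}(Y_T(D)-\lambda|T|)$, so that
$$\Pi_D=\max\big\{Q_D,\ \max_i(Y(d_i)-\lambda)_+\big\}.\tag{4.4}$$

**Lemma 4.2.** *There is $\kappa=\kappa(p)\in(0,1/2]$ such that, for all $x\ge0$:*

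1. *$\mathbb P(M>x)\le e^{-\theta x}$;*
2. *$\mathbb P(X(w)>x,\ X(w')>x)\le e^{-(1+\kappa)\theta x}$ for orthogonal ternary $w,w'$.*

*Moreover, if $t\in(0,\theta)$ is fixed and $ne^{-t\lambda}$ is sufficiently small, then*
$$\mathbb Ee^{tQ_D}\lesssim n^2e^{-2t\lambda}\quad\text{for all }D.\tag{4.5}$$

*Proof.* Part 1 is the maximal inequality for the martingale $e^{\theta S_k}$.

For Part 2, factor $\mathbb Ee^{z(X(w)+X(w'))}$ over the pixels. A pixel in exactly one support contributes $\psi(z)$, which is at most $1$ for $0\le z\le\theta$. A common pixel contributes $\psi(2z)$ if the signs agree, and $2p+(1-2p)e^{-2z}$ if they differ. By orthogonality, these two types are equally numerous. The product of their factors is less than $1$ at $z=\theta/2$, and hence at $z=(1+\kappa)\theta/2$ for some $\kappa\in(0,1/2]$. Markov's inequality gives the claim.

Finally, Lemma 3.1 bounds the left side of (4.5) by $\sum_{k\ge2}(4ne^{-t\lambda}/\varepsilon)^k$. $\square$

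### 4.2. Filters above the minimal penalty

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $a>1$. With probability tending to one, for every global minimizer there is a ternary matrix $W$, whose columns have weight $J=(1+o(1))\lambda/(1-\rho)$, such that*
$$\|\hat D-W/\sqrt J\|^2=o(n).$$

*Proof.* Write $\Psi(d)=\mathbb E(Y(d)-\lambda)_+$. Let $\nu>0$ denote a small constant that may decrease from line to line. By Lemma 2.1, $\varphi\ge n^{-a-o(1)}$ and $J=O(\log n)$.

We first construct a competitor. Choose a power of two in $[J,2J)$, and a weighing matrix of that order and of weight $J$. Let $D_0$ be a direct sum of normalized copies of it and an identity block of order less than $2J$. Each weighing column overlaps at most $2J$ others, and columns with disjoint supports have independent gains. For nonnegative numbers, $\max_iy_i\ge\sum_iy_i-\sum_{i<k}\min(y_i,y_k)$. Thus (2.4) and Lemma 4.2 give
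$$\mathbb E\Pi_{D_0}\ge2(n-2J)\varphi-O\big(Jn^2e^{-2\theta\lambda}+J^2ne^{-(1+\kappa)\theta\lambda}\big)\ge2n\varphi(1-n^{-\nu}).$$

By (3.3) and the bound on $\tau$, the same lower bound holds for the function $D\mapsto\mathbb E\Pi_D$ at $\hat D$. Taking $t$ close to $\theta$ in (4.5) gives $\mathbb E(Q_D)_+\le n^{1-\nu}\varphi$ for all $D$. Hence, by (4.4),
$$\frac1n\sum_i\Psi(\hat d_i)\ge2\varphi(1-n^{-\nu}).\tag{4.6}$$

Now let $d$ be rescaled. On $\{M\le3\lambda/2\}$ we have $B\le\lambda$. On the complement we use $y\le M$ and $\mathbb E[M;M>3\lambda/2]\lesssim\lambda e^{-3\theta\lambda/2}$. Lemma 4.1 and the symmetry of the noise give
$$\Psi(d)\le2\big(1-\min(1,\omega/\lambda)\big)\int_0^1\varphi_{k(z)}dz+n^{-\nu}\varphi.\tag{4.7}$$
Degenerate filters have $\Psi=0$. By (4.6) and (4.7), all but $o(n)$ columns of $\hat D$ satisfy $\Psi\ge2\varphi(1-n^{-\nu})$.

Let $d$ be such a column, rescaled. By (4.7), $\omega=o(1)$, and $\varphi_{k(z)}\ge\varphi/2$ outside a set of measure $o(1)$. For some $\delta=o(1)$, Lemma 2.1 then gives levels in $(0,\delta)$ and in $(1-\delta,1)$ at which $k(z)=J+o(J)$. So, with $o(J)$ exceptions, the first $J$ entries have modulus above $1-\delta$ and the others have modulus at most $\delta$.

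Also, Lemma 4.1 and (3.1) give
$$\varphi\le\Psi(d)\le2n\,\mathbb P(X(d)>0)\le2ne^{-2t\varepsilon\|d\|_1},$$
so $\|d\|_1=O(J)$. Therefore
$$\|d-w^J\|^2\le\omega^2+\delta^2J+\delta\|d\|_1+o(J)=o(J).$$
Normalizing the columns and summing proves the theorem. $\square$

### 4.3. Exact weighing matrices

To pass from approximate to exact structure, we use that inner products of ternary vectors are integers.

**Lemma 4.3.** *Let $\tilde d_i$ be positive multiples of the columns of $D\in O(n)$, and let $w_i$ be ternary vectors of weight $j\ge2$. Suppose that $r=\sum_i\|\tilde d_i-w_i\|_1\le1/(2n)$. Then $W=[w_1,\dots,w_n]$ is a weighing matrix, and*
$$\|D-W/\sqrt j\|\le2r,\qquad|Y_T(D)-Y_T(W)|\le2nr\quad\text{for all }T.$$

*Proof.* For $i\ne k$, orthogonality of $\tilde d_i$ and $\tilde d_k$ gives $|\langle w_i,w_k\rangle|\le r+r^2<1$. Hence $\langle w_i,w_k\rangle=0$. The first estimate follows by normalizing the columns.

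Both families are orthogonal, with norms at least $1$. A maximizer of $X$ on a span has norm at most $2n$, so its coefficients have modulus at most $2n$. Using the same coefficients in the other family changes the gain by at most $2nr$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Assume N2. There is $A=A(\rho)$ with the following property. Let $\lambda\in[A\log n,(1-\rho)n/2]$ be regular, which excludes a set of measure $O(n^{-2})$. Suppose that a weighing matrix of order $n$ and weight*
$$J=\frac{\lambda}{1-\rho}+O\big(\sqrt{\lambda\log\lambda}\big)$$
*exists, where $J$ is the maximizer defined in Section 2. This is automatic if $m$ is a power of two. Let $N\ge e^{5\theta\lambda}$. Then, with probability at least $1-1/N$:*

1. *every global minimizer of (2.2) has $\hat D=W/\sqrt J$ for a weighing matrix $W$ of weight $J$;*
2. *every normalized weighing matrix of weight $J$ is a strict local minimizer of the energy (2.2) minimized over $C$;*
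3. *for $\tau\ge n^{12}$, every global minimizer of (2.1) satisfies $\|\hat D-W/\sqrt J\|\le n^{11}/\tau$ for a weighing matrix $W$ of weight $J$.*

*Proof.* Put
$$\gamma=n^{-6},\qquad\alpha=\frac{\gamma\varphi}{8n}\gtrsim n^{-8}e^{-\theta\lambda},\qquad\beta=e^{-(1+\kappa)\theta\lambda}.$$
Take $A$ so large that $\beta\le n^{-20}e^{-\theta\lambda}$. Since the interval for $\lambda$ is nonempty, increasing $A$ also makes $n$ and $\lambda$ as large as needed.

*Step 1: sampling.* Apply (2.3) with $\delta=e^{-2\theta\lambda}$ to the following functions:

- $(X(w)-\lambda)_+/n$, for ternary $w$;
- the indicators of $M>\lambda-1$ and of $M>3\lambda/2$, for all signed orderings of the pixels;
- the indicators of $\min(X(w),X(w'))>\lambda-1$, for orthogonal ternary $w,w'$;
- the indicators of $Q_D>-2$, for $D$ in a net of radius $1/(2n^{3/2})$.

There are $\exp(O(n^2\log n))$ functions, and $\delta^2N\ge N^{1/5}\ge n^{20}$. So all deviations are at most $\delta$ with probability at least $1-1/N$. On this event, Lemma 4.2 with $t=3\theta/4$ gives, for all ternary $w$, all signed orderings and all $D$,
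$$\big|\hat{\mathbb E}(X(w)-\lambda)_+-\varphi_{\|w\|_0}\big|\le n\beta,\tag{4.8}$$
$$\hat{\mathbb P}(M>3\lambda/2)\le2\beta,\qquad\hat{\mathbb P}(M>\lambda-1)\lesssim e^{-\theta\lambda},\qquad\hat{\mathbb P}(Q_D>-1)\lesssim n^2\beta.\tag{4.9}$$
For every weighing matrix $W$, it also gives
$$\hat{\mathbb P}\big(Y(w_i)>\lambda-1\text{ for at least two }i\big)\lesssim n^2\beta.\tag{4.10}$$
The rest of the proof is deterministic.

*Step 2: one filter.* Write $\hat\Psi(d)=\hat{\mathbb E}(Y(d)-\lambda)_+$. For a rescaled $d$, put $w=w^J$ and $r(d)=\min(n,\|d-w\|_1)$. For a degenerate $d$, put $r(d)=n$ and take any ternary $w$ of weight $J$. We claim that
$$\hat\Psi(d)\le\hat\Psi(w)-\alpha r(d).\tag{4.11}$$

In the degenerate case, $\hat\Psi(d)=0$ and $\hat\Psi(w)\ge\varphi\ge\alpha n$. Otherwise, let $f=\hat{\mathbb E}(X(w)-\lambda)_+\ge\varphi/2$. Regularity and (4.8) give $\hat{\mathbb E}(S_k-\lambda)_+\le(1-\gamma/2)f$ for $k\ne J$. Hence $\hat{\mathbb E}B\le(1-\gamma\Delta/2)f$.

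Put $\xi=\min(1,\omega/n)$. Since $B\le n$, we have $(B-\omega)_+\le(1-\xi)B$. Lemma 4.1, (4.9) and (4.1) now yield
$$\hat{\mathbb E}y\le(1-\xi)\Big(1-\frac{\gamma\Delta}2\Big)f+6n^2\beta\Delta\le f-\frac{\gamma(\xi+\Delta)}8f\le f-\frac{\alpha r(d)}2.$$
Adding the corresponding inequality for $-d$ and using (2.4) proves (4.11).

*Step 3: finite $\tau$.* The matrix $\hat D$ maximizes the patch average of
$$\Pi_D^\tau=\max_c\big(H(s)-H(s-Dc)-\lambda\|c\|_0\big).$$
We have $|\Pi^\tau_D-\Pi_D|\le n/(4\tau)\le1$. Both quantities vanish if $Q_D\le-1$ and all $Y(d_i)\le\lambda-1$. By Lemma 4.1 and (4.9), the remaining patches have frequency $O(ne^{-\theta\lambda})$. Therefore
$$\hat{\mathbb E}\Pi_{\hat D}\ge\max_D\hat{\mathbb E}\Pi_D-\eta,\qquad\eta\lesssim n^2e^{-\theta\lambda}/\tau,\tag{4.12}$$
with $\eta=0$ when $\tau=\infty$.

*Step 4: localization.* For $D\in O(n)$, let $w_i$ and $r(d_i)$ be given by Step 2 after rescaling the columns, and put $r=\sum_ir(d_i)$. By (4.4), (4.8), (4.9) and (4.11),
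$$\hat{\mathbb E}\Pi_D\le2n\varphi-\alpha r+O(n^3\beta).$$
For any weighing matrix $W_0$ of weight $J$, (4.8) and (4.10) give
$$\hat{\mathbb E}\Pi_{W_0}\ge2n\varphi-O(n^4\beta).$$
For $D=\hat D$, it follows from (4.12) that $r\lesssim(\eta+n^4\beta)/\alpha\lesssim n^{-2}$. In particular, $r\le1/(2n)$.

*Step 5: exactness.* Let $D$ be any orthogonal matrix with $r\le1/(2n)$. By Lemma 4.3, $W=[w_1,\dots,w_n]$ is a weighing matrix. Define
$$R_D=\Pi_D-\sum_i(Y(d_i)-\lambda)_+.$$
The same lemma gives $|R_D-R_W|\le4n^2r$ and $|Y_T(D)-Y_T(W)|\le1$.

If $Q_W\le-1$ and at most one column of $W$ has $Y(w_i)>\lambda-1$, then (4.4) shows that $R_D=R_W=0$. By (4.9) and (4.10), the other patches have frequency $O(n^2\beta)$. Together with (4.11), this gives
$$\hat{\mathbb E}\Pi_D-\hat{\mathbb E}\Pi_W\le-\alpha r+O(n^4\beta)\,r\le-\alpha r/2.\tag{4.13}$$

For $D=\hat D$, (4.12) now gives $r\le2\eta/\alpha\lesssim n^{10}/\tau$. Parts 1 and 3 follow from Lemma 4.3.

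For Part 2, let $D$ be sufficiently close to $W_0/\sqrt J$. Since $J\ge k_0$, we have $W=W_0$ and $r\le1/(2n)$. Moreover, $r=0$ only if $D=W_0/\sqrt J$. So (4.13) proves strict local optimality. $\square$

When $\lambda=O(\log n)$, Theorem 4.2 needs only an image of size polynomial in $m$. It does require $m$ to be large. The following complement covers fixed patch sizes, including the value $m=16$ used in [9].

**Proposition 4.1.** *Assume N2. Fix $m$ and a non-integer $\lambda\in(1,n)$, and suppose that a weighing matrix of order $n$ and weight $j=\lceil\lambda\rceil$ exists. For every sufficiently small $\rho$, with probability tending to one as $N\to\infty$, every global minimizer of (2.2) has $\hat D=W/\sqrt j$ for a weighing matrix $W$ of weight $j$.*

*Proof.* In this proof, constants depend only on $n$ and $\lambda$. By (2.3), we may assume that each patch of weight $j$ has frequency $p^j(1+O(p))$, and that heavier patches have total frequency $O(p^{j+1})$. Lighter patches have zero profit.

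Put $\delta=j-\lambda\in(0,1)$. Since $2\lambda>j$, a patch $s$ of weight $j$ has profit $\max_i(\delta-\operatorname{dist}_1(s,\mathbb Rd_i))_+$. If $\|s-cd_i\|_1<1$, then $s$ is supported on the $j$ largest entries of $d_i$ in modulus and has the signs of $cd_i$ there. So each column can be profitable for at most one pair $\pm w_i$ of such patches.

Let $r_i$ be the distance from this pair to $\mathbb Rd_i$, and put $r_i=\delta$ if there is no such pair. Then
$$\hat{\mathbb E}\Pi_D\le2p^j\sum_i(\delta-r_i)+O(p^{j+1}),$$
whereas a weighing matrix attains at least $2n\delta p^j-O(p^{j+1})$. Thus a minimizer has $r=\sum_ir_i=O(p)$, and Lemma 4.3 applies after choosing the signs of the $w_i$.

Replacing $\hat D$ by $W/\sqrt j$ increases the contribution of the patches of weight $j$ by at least $p^jr$. It changes that of the heavier patches by $O(p^{j+1})r$. Hence $r=0$. $\square$

For $n-1<\lambda<n$, the frames in Proposition 4.1 are normalized Hadamard matrices.

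## 5. Conclusion

Impulsive noise makes the $L_1$ data-driven model prefer particular frames. On pure salt-and-pepper noise, for large patches and images, this leads to the minimal penalty $\log n/\log\frac{2-\rho}{\rho}$. Above it, almost all optimal filters are nearly ternary, and in the range of Theorem 4.2 they form exact weighing matrices. The same exponential moment bound gives an error estimate for arbitrary bounded images. We have not determined the shape of the optimal filters below the minimal penalty, nor whether the exact structure persists all the way down to it.

## A. Proof of Lemma 2.1

We use the identity $\mathbb P(S_j=k)=e^{-\theta k}\mathbb P(-S_j=k)$.

For Part 1, take $j=\lceil(\lambda+3)/\mu\rceil\le n$. A mode $k$ of $-S_j$ lies within $2$ of $\mu j$, so $k\in[\lambda+1,\lambda+6]$. It has probability at least $1/(j+1)$. Hence $\varphi_j\ge e^{-\theta(\lambda+6)}/(j+1)$.

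For Part 2, put $x=|\mu j-\lambda|$. The identity and Hoeffding's inequality give
$$e^{\theta\lambda}\varphi_j=\mathbb E\big[(-S_j-\lambda)_+e^{-\theta(-S_j-\lambda)}\big]\lesssim e^{-\theta x/4}+e^{-x^2/(8j)}.$$
If $\varphi_j\ge\varphi/2$, the left side is $\gtrsim1/\lambda$. Since $j\le(\lambda+x)/\mu$, we obtain $x\lesssim\sqrt{\lambda\log\lambda}$.

For Part 3, fix a large integer $\ell$, and consider $\lambda\in[\ell,\ell+1)$ and indices $j$ with $|\mu j-\ell|\lesssim\sqrt{\ell\log\ell}$. Then
$$\varphi_j=\mathbb P(S_j>\ell)\,(h_j-\lambda),\qquad h_j=\mathbb E[S_j\mid S_j>\ell].$$
We claim that $h_j-\ell\lesssim1$, and that $|h_j-h_{j'}|\gtrsim1/\ell$ for distinct such indices.

Conditionally on $S_j>\ell$, write $S_j=k_j+2V_j$, where $k_j\in\{\ell+1,\ell+2\}$ has the parity of $j$. The successive probability ratios of $V_j$ are
$$\pi_z=\frac{\mathbb P(V_j=z+1)}{\mathbb P(V_j=z)}=\frac pq\cdot\frac{(j-k)_+}{j+k+2},\qquad k=k_j+2z,$$
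where the formula defines $\pi_z=0$ beyond the support. They are at most $p/q<1$, which bounds $h_j-\ell$. For fixed $z$, they tend to $(p/q)^2$ as $\ell\to\infty$, uniformly in $j$. Hence $\mathbb EV_j$ has a limit independent of $j$. For indices of different parity, it follows that $|h_j-h_{j'}|\ge1/2$ when $\ell$ is large.

Now let $j<j'$ have the same parity. All ratios for $j'$ are at least those for $j$, so $V_{j'}$ stochastically dominates $V_j$. The ratio $\pi_0$ increases by $\gtrsim1/\ell$. The odds
$$\frac{\mathbb P(V_j\ge1)}{\mathbb P(V_j=0)}=\pi_0(1+\pi_1+\pi_1\pi_2+\cdots)$$
are bounded and increase by at least as much. Thus
$$\mathbb EV_{j'}-\mathbb EV_j\ge\mathbb P(V_{j'}\ge1)-\mathbb P(V_j\ge1)\gtrsim1/\ell,$$
which proves the claim.

If $\lambda$ is not regular, Part 2 gives two distinct such indices with $|\log(\varphi_j/\varphi_{j'})|\le2n^{-6}$. But
$$\frac{d}{d\lambda}\log\frac{\varphi_j}{\varphi_{j'}}=\frac{h_j-h_{j'}}{(h_j-\lambda)(h_{j'}-\lambda)}$$
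has constant sign and modulus $\gtrsim1/\ell$ on $(\ell,\ell+1)$. Each pair therefore excludes a set of measure $O(n^{-5})$. There are at most $n^2$ pairs and $n$ unit intervals, so the total measure is $O(n^{-2})$. $\square$
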